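# Sparse Random Block Matrices with Large Gaussian Blocks: the Singularity at Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the spectral mass near zero of the Erdős–Rényi block matrix with GOE or GUE blocks. The average degree $Z$ is fixed, the number of vertices goes to infinity first, and the size of the blocks afterwards.

If $Z\neq e$, the mass of $0<|\lambda|\le\varepsilon$ is $\exp\big(-(c(Z)+o(1))\sqrt{\log(1/\varepsilon)}\big)$, with different formulas for $c(Z)$ on the two sides of $e$. If $Z=e$, it is asymptotic to an explicit constant times $(\log(1/\varepsilon))^{-12/5}$.

The proof rests on a closed functional equation for the ensemble and on a quantity that this equation conserves.

## 1 Introduction

Cicuta and Pernici [1] studied the $Nd\times Nd$ self-adjoint matrix $A$ whose off-diagonal blocks are $\alpha_{i,j}X_{i,j}$ and whose diagonal blocks vanish. The variables $\alpha_{i,j}=\alpha_{j,i}$ are independent, equal to $1$ with probability $Z/N$ and to $0$ otherwise. The blocks $X_{i,j}=X_{j,i}$ are independent $d\times d$ GOE or GUE matrices with variance $1/d$. The limiting moments

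$$\mu_{2n}=\lim_{d\to\infty}\lim_{N\to\infty}\frac1{Nd}\langle \operatorname{tr}A^{2n}\rangle$$

determine a symmetric probability measure $\rho$. They were computed in [1] up to $\mu_{22}$, and the shape of $\rho$ remained unknown. We ask how many small nonzero eigenvalues there are, that is, for the behaviour of

$$\mathcal N(\varepsilon)=\rho\{0<|\lambda|\le\varepsilon\},\qquad \varepsilon\to0 .$$

Two neighbouring problems have been studied. For the scalar matrix $(\alpha_{i,j})$, the atom at zero was predicted in [2] and proved in [3]. Coste and Salez [4] showed that the analogue of $\mathcal N(\varepsilon)$ is $o(\varepsilon^2)$ for $Z<e$, and is not $o(\varepsilon)$ for $Z>e$. The value $e$ is the threshold of the leaf removal of Karp and Sipser [5].

For a fixed finite graph and $d=\infty$, the resolvent solves a quadratic vector equation [6], [7], [8]. Krüger and Renfrew [9] computed the atom at zero. They also proved that, when there is no atom, the density behaves as $|\lambda|^{-k/(k+2)}$, with an integer $k$ read from the graph; see also [10], [11]. Their constants depend on the graph, so these laws cannot be summed over an infinite one.

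To state our result, let $\Psi(\alpha)=Ze^{-\alpha}$, and let $\gamma_-\le\gamma_+$ be the extreme fixed points of $\Psi^2=\Psi\circ\Psi$. They satisfy $\Psi(\gamma_\pm)=\gamma_\mp$. It is classical [5] that $\Psi^2$ has one fixed point for $Z\le e$, and three for $Z>e$, the middle one repelling. Put

$$h_0=\frac{\gamma_-+\gamma_++\gamma_-\gamma_+}{Z},\qquad r=-\log(\gamma_-\gamma_+).$$

Then $r>0$, except at $Z=e$, where $\gamma_\pm=1$. Finally, with $\mathrm B$ the Beta function, put

$$c_k=\int_0^1\frac{1-\cos2\pi ky}{y}\,dy,\qquad \beta=\frac2{\pi^2}\sum_{k\ge1}\frac{c_k^{3/2}}{k^2},\qquad C_*=\frac{\beta^{8/5}}{24\,e}\,\mathrm B\!\left(\tfrac14,\tfrac5{12}\right)^{12/5}\approx2.53 .$$

**Theorem.** *Fix $Z>0$. Then $\rho(\{0\})=h_0-1$ and, as $\varepsilon\to0$,*

$$\mathcal N(\varepsilon)=\begin{cases}\exp\Big(-(2+o(1))\sqrt{2r\log(1/\varepsilon)}\Big), & Z<e,\\[2mm] (C_*+o(1))\,\big(\log(1/\varepsilon)\big)^{-12/5}, & Z=e,\\[2mm] \exp\Big(-(2+o(1))\sqrt{r\log(1/\varepsilon)}\Big), & Z>e.\end{cases}$$

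The atom is the same as for the scalar matrix, as one expects from [5] and [9]. The three laws for $\mathcal N$ are, to our knowledge, new. For every $Z$ they exceed every positive power of $\varepsilon$. The critical law has the form of Dyson's singularity for the disordered chain [12], where the exponent is $2$.

Section 2 passes from the moments to an equation on a random tree. Section 3 derives the functional equation and its conserved quantity. Sections 4 and 5 treat $Z\ne e$ and $Z=e$. An expansion needed at the critical point is proved in the Appendix.

## 2 The limiting moments and the equation on the tree

### 2.1 Closed paths and plane trees

Let $\mathbb T$ be the Galton–Watson tree with root $o$ and Poisson($Z$) offspring. After $N\to\infty$, the moment $\mu_{2n}$ is an expected sum over the closed paths of $2n$ steps from $o$. After $d\to\infty$, the weight of a path is the number of non-crossing pairings of its steps in which paired steps use the same edge [1]. Hence $\mu_{2n}\le(Cn)^{2n}$, and Carleman's condition holds.

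By repeatedly deleting adjacent paired steps, one identifies a path and its pairing with a rooted plane tree with $n$ edges and a root-preserving homomorphism of it into $\mathbb T$. For example, two stars and three paths give

$$\mu_6=2(Z+3Z^2+Z^3)+3Z(1+Z)^2=5Z+12Z^2+5Z^3,$$

in agreement with [1].

For $\eta>0$ consider the positive solutions of

$$\frac1{v_i}=\eta+\sum_{j\sim i}v_j. \tag{2.1}$$

On a finite graph the solution is unique, and $v_i=\int\eta(\eta^2+\lambda^2)^{-1}\rho_i(d\lambda)$ for a symmetric probability measure $\rho_i$ of compact support [8]. Expanding at large $\eta$ shows that the moments of $\rho_i$ count the homomorphisms just described.

On $\mathbb T$ the solution is almost surely unique, even if $\eta$ is replaced by numbers $\eta_i\ge\eta$. Indeed, iterate eq.(2.1) from $v=0$. The even and odd iterates converge to functions $v^-\le v^+$, which enclose every solution and satisfy $1/v_i^\pm=\eta_i+\sum_j v_j^\mp$. For $\Delta_i=\log(v_i^+/v_i^-)$, the bound $v_j^+\le 1/\eta$ and Jensen's inequality give

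$$\Delta_i\le\log\Big(1+\frac{\deg i}{\eta^2}\Big),\qquad \Delta_i\le\frac{\deg i}{\deg i+\eta^2}\max_{j\sim i}\Delta_j .$$

If some $\Delta_i>0$, following the maximizing neighbours produces a ray along which $\Delta$ increases strictly. For large $K$ the vertices of degree above $K$ form only finite clusters, so the ray has infinitely many vertices of degree at most $K$. At these vertices $\Delta$ is bounded and grows geometrically, a contradiction.

The solutions on the truncated trees therefore converge to the solution on $\mathbb T$. By the method of moments, $m=\eta v_o$ satisfies

$$\langle m\rangle=\int\frac{\eta^2}{\eta^2+\lambda^2}\,\rho(d\lambda). \tag{2.2}$$

### 2.2 Exposed and covered trees

Define inductively a rooted tree to be *exposed* if all its child subtrees are covered, and *covered* if one of them is exposed. A single vertex is exposed, and an infinite tree may be neither. Iterating $\Psi$ gives

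$$Z\,\mathbb P(\text{exposed})=\gamma_-,\qquad Z\,\mathbb P(\text{not covered})=\gamma_+ .$$

We use the mass transport principle [14], as is done for scalar matrices in [4]. Each vertex $i$ at which the rerooted tree is exposed sends the mass $v_iv_j$ to each neighbour $j$. It sends $1-\eta v_i$ in total. A vertex receives at most $1$, and it receives something only if it has at least two exposed child subtrees when taken as the root. Thus

$$\langle1-m;\ \text{exposed}\rangle\le1-e^{-\gamma_-}(1+\gamma_-),$$

which is equivalent to

$$M:=\langle m\rangle-(h_0-1)\ \ge\ \langle m;\ \text{not exposed}\rangle\ \ge0. \tag{2.3}$$

It suffices to prove the three laws of the Theorem for $M=M(\eta)$, with $\eta$ in place of $\varepsilon$. They imply $M\to0$, so eq.(2.2) gives the atom. With $\Omega=\exp(\log^{2/3}(1/\varepsilon))$, the same equation then gives

$$M(\varepsilon/\Omega)-\Omega^{-2}\le\mathcal N(\varepsilon)\le(1+\Omega^{-2})\,M(\varepsilon\Omega).$$

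From now on $L=\log(1/\eta)\to\infty$. The numbers $\theta<1$ and $\omega>0$ are fixed, with $\omega$ small. The constants $C,c$ do not depend on $L$, and $\|\cdot\|_q$ is the norm of $L^q(0,1)$.

## 3 The functional equation

### 3.1 Basic definitions

In eq.(2.1) a subtree reacts to the value at its parent, so its cavity message has to be a function. We take this idea from the response functions of Anantharam and Salez [13].

Replace $\eta$ by $\eta+e^t$ at the root only, and define the *message* $Y(t)=e^tv_o$. We call $t$ the *level*. Let $\xi(s)=\sum_kY_k(s)$ be the sum of the messages of the children. By uniqueness,

$$Y(t)+\eta e^s+\xi(s)=1,\qquad s=\log Y(t)-t. \tag{3.1}$$

By induction on finite trees and a limit, $Y(t)$ is nondecreasing and $\log Y(t)-t$ is nonincreasing. Together with $Y(t)\le e^{t+L}$, eq.(3.1) then shows that $Y$ is an increasing homeomorphism of $\mathbb R$ onto $(0,1)$. It also shows that $Y(\log x-s)>x$ exactly when $x+\eta e^s+\xi(s)<1$. Hence the function $G_t(x)=G(x,t)=Z\,\mathbb P(Y(t)>x)$ obeys

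$$G(x,\log x-s)=Z\,\mathbb P\big(\xi(s)<1-x-\eta e^s\big). \tag{3.2}$$

The law of $\xi(s)$ is determined by $G_s$, so this equation is closed.

A *profile* is a nonincreasing function $g:(0,1)\to[0,Z]$, taken up to null sets. It defines a measure $\nu$ on $(0,1]$ by $\nu((x,1])=g(x)$. Let $\xi_g$ be the sum of the points, or *jumps*, of a Poisson process of intensity $\nu$. Thus $\xi(s)$ has the law of $\xi_{G_s}$. Put

$$\mathcal Tg(x)=Z\,\mathbb P(\xi_g<1-x),\qquad V(g)=\langle(1-\xi_g)_+\rangle,$$

$$h(g_1,g_2)=V(g_1)+V(g_2)+\frac1Z\int_0^1g_1g_2 .$$

On constant profiles $\mathcal T=\Psi$, and $h(\gamma_+,\gamma_-)=h_0$.

Let $k$ be a difference of two profiles, extended by zero. We differentiate the Poisson expectations with respect to the intensity [15], in the direction $k$. The derivative of $V$ is $-Z^{-1}\int k\,\mathcal Tg$. The derivative of $\mathcal T$ is $-\mathcal L_gk$, where

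$$\mathcal L_gk(x)=Z\langle k(1-x-\xi_g)\rangle .$$

So $\mathcal T$ reverses order and is $Z$-Lipschitz in every $L^q$, and

$$h(g_1+k_1,g_2+k_2)=h(g_1,g_2)+\frac1Z\int\big[k_1(g_2-\mathcal Tg_1)+k_2(g_1-\mathcal Tg_2)\big]+O(\|k_1\|_2^2+\|k_2\|_2^2). \tag{3.3}$$

Define $D_s(x)=G(x,s)-G(x,s+\log x)\ge0$. By eq.(3.2) and monotonicity in $s$,

$$\|G_{-s}-\mathcal TG_s-D_{-s}\|_1\le Z\eta e^s,\qquad \int_{\mathbb R}\|D_s\|_1\,ds\le Z. \tag{3.4}$$

### 3.2 A conserved quantity

We claim that, for every $s$,

$$M=h(G_s,G_{-s})-h_0-\Delta(s)+O(\eta e^{|s|}),\qquad 0\le\Delta(s)\le\frac1Z\int_0^1D_sD_{-s}. \tag{3.5}$$

Let $\tau=Y^{-1}(x)$, and let $\tau'$ be an independent copy. Then $G(x,t)=Z\,\mathbb P(\tau<t)$. The quantity $1-\eta e^s-\xi(s)$ is positive exactly when $\eta e^s<m$. Call $V_\eta(s)$ the mean of its positive part, and integrate the differential of this positive part from $s_1$ to $s_2$. The Mecke formula [15], eq.(3.2) and the substitution $x=Y(s)$ give

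$$V_\eta(s_1)-V_\eta(s_2)=\big\langle\min(m,\eta e^{s_2})-\min(m,\eta e^{s_1})\big\rangle+Z\int_0^1\mathbb P(s_1\le\tau<s_2,\ \tau+\tau'<\log x)\,dx .$$

Use this on $(s,\infty)$ and on $(-\infty,-s)$, exchanging $\tau$ and $\tau'$ in the second case. When $\tau+\tau'<\log x$, the condition $\tau\ge s$ implies $\tau'<-s$. Subtracting the two identities gives

$$1+\langle m\rangle=V(G_s)+V(G_{-s})+Z\int_0^1\mathbb P(\tau<s,\ \tau'<-s,\ \tau+\tau'<\log x)\,dx+O(\eta e^{|s|}).$$

Without the third condition, the integral term would be $Z^{-1}\int G_sG_{-s}$. If only the third condition fails, then $\tau\ge s+\log x$ and $\tau'\ge-s+\log x$. This proves eq.(3.5).

### 3.3 Barriers

Let $\Xi(\alpha,\alpha')=Ze^{-\alpha}(1+\alpha-\alpha')$. For $\alpha\ge\alpha'$ it decreases in both variables and lies between $\Psi(\alpha)$ and $\Psi(\alpha')$. For $y\le1/2$ and large $L$,

$$G(y,s+\log y)\le\Xi\big(G(\tfrac12,-s),\,G(1-y,-s)\big), \tag{3.6}$$

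$$G(1-y,-s)\ge\Xi\big(G(y/L^2,s),\,G(y(1-3/L),s)\big)-e^{-L}\qquad\text{if }\eta e^s\le y/L. \tag{3.7}$$

Both follow from eq.(3.2). For the first, a sum below $1-y$ has no jump above $1-y$ and at most one above $1/2$. For the second, the sum is below $y-\eta e^s$ if there are at most $L$ jumps, at most one exceeds $y/L^2$, and none exceeds $y(1-3/L)$.

Together they give

$$G(y,s+\log y)\le\Psi\big(\Psi(G(y/L^2,s))-e^{-L}\big).$$

Start from $y=L^{-4}$, iterate $n=\lfloor L^{1/3}\rfloor$ times, and finish with $G\le Z$. The level moves by $O(n^2\log L)=o(L)$, and $\Psi^{2n}(Z)\to\gamma_+$. One more use of eq.(3.7) gives

$$\gamma_--o(1)\le G(x,s)\le\gamma_++o(1)\qquad\text{for }L^{-2}\le x\le1-L^{-2},\ |s|\le\theta L. \tag{3.8}$$

At $Z=e$ the errors are $O(L^{-1/6})$, because $\Psi^2(1+a)=1+a-a^3/6+O(a^4)$.

Put $\Lambda_0=\log^2L$ and $\delta=e^{-\Lambda_0}$.

**Lemma 1.** *Let $(\gamma,\gamma')$ be $(\gamma_+,\gamma_-)$ or $(\gamma_-,\gamma_+)$. Suppose that $S\le\theta L$ and $G(\frac12,-S)\ge\gamma'-F_0$, where $1/L\le F_0=o(1)$. Define*

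$$P(\Lambda,R)=Ze^{2r}e^{-r'R/\Lambda}\quad(Z\ne e),\qquad P(\Lambda,R)=\Lambda\Big(F_0+\frac{K_0}R\Big)\quad(Z=e),$$

*with a fixed $r'\in(0,r)$ and a large absolute constant $K_0$. Then for large $L$, all $\Lambda\ge\Lambda_0$ and all $0<R\le2L$,*

$$G(e^{-\Lambda},S-R)\le\gamma+P(\Lambda,R),\qquad G(1-e^{-\Lambda},R-S)\ge\gamma'-CP(\Lambda,R).$$

*Proof.* We use induction on $\lceil R\rceil$. We may assume $P=P(\Lambda,R)<Z$, which forces $R>2\Lambda$. Put

$$y=e^{-\Lambda},\quad s=S-R+\Lambda,\quad P_1=P(\Lambda+2\log L,R-\Lambda),\quad P_2=P(\Lambda+4/L,R-\Lambda).$$

Since $s+\Lambda\le\theta L$, eq.(3.7) applies. With the induction hypothesis it gives

$$G(1-y,-s)\ge\gamma'-q,\qquad q=\gamma'\big[1-e^{-P_2}+(P_1-P_2)^2\big]+e^{-L}.$$

Hence $G(\frac12,-s)\ge\gamma'-\min(q,F_0)$, and eq.(3.6) gives $G(y,S-R)\le\gamma+\gamma e^{F_0}q$. Both claims follow once we show $\gamma e^{F_0}q\le P$.

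If $Z\ne e$, then $P_2\le e^{r'+o(1)}P$ and $e^{-L}=o(P)$. Also $(P_1-P_2)^2=o(P_2)$, because $(x^{1-o(1)}-x)^2=o(x)$ uniformly on $(0,1]$. So $\gamma e^{F_0}q\le e^{r'-r+o(1)}P\le P$.

If $Z=e$, then $1/L\le F_0\le P/\Lambda_0$ and $\Lambda/R\le P/K_0$. These give $P_2\le P+3P^2/K_0$ and $P_1-P_2=o(P)$. So $e^{F_0}q\le P-cP^2+(3/K_0+o(1))P^2\le P$. ∎

## 4 Average degree different from $e$

Put $L_Z=2L$ for $Z<e$ and $L_Z=L$ for $Z>e$. We must show $\log M\sim-2\sqrt{rL_Z}$. By eq.(3.8), Lemma 1 always applies with $\gamma=\gamma_+$ and $S=(1-\omega)L$.

### 4.1 The fixed pairs for $Z>e$

**Lemma 2.** *Let $Z>e$, $g_2=\mathcal Tg_1$ and $g_1=\mathcal Tg_2$. If $h(g_1,g_2)\ge h_0$, then $g_1,g_2$ are the constants $\gamma_+,\gamma_-$ in some order.*

*Proof.* Let $\nu_i,\xi_i$ correspond to $g_i$, and put $\alpha=g_1(0+)$. Then $\nu_2(\{1\})=\Psi(\alpha)$. We first show that $h(g_1,g_2)\le h(\alpha,\Psi(\alpha))$. The difference of the two sides is

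$$\big\langle(1-\xi_1)_+-1_{\xi_1=0}\big\rangle+\big\langle(1-\xi_2)_+-1_{\xi_2\text{ has no unit jump}}\big\rangle+\frac1Z\iint\big[\min(x,y)-1_{y=1}\big]\nu_1(dx)\nu_2(dy).$$

Write the last bracket as $\Theta_1+\Theta_2$, where

$$\Theta_1=-\tfrac12(1+1_{y=1})(y-x)_+,\qquad \Theta_2=1_{y<1}\big(y-\tfrac12(y-x)_+\big).$$

By the Mecke formula, the $\Theta_1$ term is the mean of a sum over the jumps $x$ of $\xi_1$ for which $y=1-\xi_1+x>0$. Likewise the $\Theta_2$ term is the mean of a sum over the jumps $y$ of $\xi_2$ for which $x=1-\xi_2+y>0$. Add these sums to the first and second expectation respectively. Both integrands are then nonpositive:

- If $0<\xi_1<1$, then $\sum\Theta_1\le-(1-\xi_1)$, whether there is one jump or several. In the other cases the first integrand vanishes.
- If $\xi_2$ has a unit jump, or if $\xi_2\le1$, the second integrand vanishes.
- Otherwise each counted jump of $\xi_2$ contributes $y-(\xi_2-1)/2$. The total is at most $1$, whether one jump is counted or several.

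The derivative of $Zh(\alpha,\Psi(\alpha))$ is $\Psi(\alpha)(\Psi^2(\alpha)-\alpha)$. So, as in [3], the maximum of $h(\alpha,\Psi(\alpha))$ is $h_0$, attained only at $\gamma_\pm$. Hence $\alpha=\gamma_\pm$, and

$$Z\,\mathbb P(\xi_2<1)=\alpha=\Psi^2(\alpha)=Z\,\mathbb P(\xi_2\text{ has no unit jump}).$$

This forces $\nu_2((0,1))=0$. Thus $g_2$ is constant, and so is $g_1$. ∎

By eq.(3.4) there is $s\in[0,\omega L]$ with $\|D_s\|_1+\|D_{-s}\|_1=O(1/L)$. Profiles form a compact subset of $L^1$. Every limit point of $(G_s,G_{-s})$ satisfies the hypotheses of Lemma 2, by eqs.(2.3), (3.4) and (3.5). Since $G_s\ge G_{-s}$, the limit is $(\gamma_+,\gamma_-)$. Therefore

$$G(\tfrac12,\omega L)\ge\gamma_+-o(1),\qquad G(\tfrac12,-\omega L)\le\gamma_-+o(1). \tag{4.1}$$

So for $Z>e$, Lemma 1 also applies with $\gamma=\gamma_-$ and $S=-\omega L$.

### 4.2 The upper bound

For $Z<e$ take $s=0$ and $R=(1-\omega)L$. For $Z>e$ take $s=L/2$ and $R=(\frac12-\omega)L$. In both cases Lemma 1 gives, for $\Lambda\ge\Lambda_0$,

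$$|G(x,\pm s)-\gamma_\pm|\le Ce^{-r'R/\Lambda}\qquad\text{for }e^{-\Lambda}\le x\le1-e^{-\Lambda}.$$

The linear term of eq.(3.3) vanishes at $(\gamma_+,\gamma_-)$. By eq.(3.5),

$$M\le C\int_{\Lambda_0}^\infty e^{-\Lambda-2r'R/\Lambda}d\Lambda+Ce^{-2r'R/\Lambda_0}+Ce^{-L/2}=\exp\big(-(2+o(1))\sqrt{2r'R}\big).$$

Letting $r'\to r$ and $\omega\to0$ gives the upper bound.

### 4.3 The lower bound

Let $w(t,z)=Z\,\mathbb P(\text{not covered},\ Y(t)\le1-z)$, which is nonincreasing in $t$. Put

$$z'=z(1-1/L),\qquad t'=t+\log\frac{1-z'}{z'},\qquad b=Z\,\mathbb P\big(\xi(t)<z/L-\eta e^t\big).$$

We claim that, with $w=w(t,z)$,

$$w(t',z')\ge\gamma_+\big[1-\exp(-b\,we^{-w})\big]. \tag{4.2}$$

Call a tree *good* if exactly one of its children is counted by $w(t,z)$, and the other messages at level $t$ add up to less than $z/L-\eta e^t$. Then $Z\,\mathbb P(\text{good})\ge bwe^{-w}$. A good tree is not exposed, and it has $Y(\log z'-t)>z'$. A tree with a good child and no exposed child is not covered, and by eq.(3.1) it has $Y(t')\le1-z'$. The numbers of good and of exposed children are independent, which proves eq.(4.2).

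Start from $z=e^{-\Lambda}$ with $\Lambda=\sqrt{rL_Z}$. If $Z<e$, start at $t=-L$, where a single vertex has $Y=1/2$. If $Z>e$, start at $t=-\omega L$ and use eq.(4.1). In both cases $w\ge c>0$. We weaken this lower bound so that it is at most $\omega$; then $we^{-w}$ may be bounded below by its value at the lower bound.

Iterate eq.(4.2). During $O(\sqrt L)$ steps we have $z\ge e^{-\Lambda}/2$, and each step raises the level by at least $\Lambda-1$. While $t\le(1-2\omega)L$, eq.(3.2) and Lemma 1 give $b\ge\gamma_--o(1)$. Each such step multiplies the lower bound by $e^{-r}(1-O(\omega))$. In the remaining $O(\omega\sqrt L)$ steps, taken at levels $t\le L-2\Lambda$, we use $b\ge Ze^{-Z}$.

By monotonicity we may take the last step from $t=L-2\Lambda$ exactly. We obtain

$$w\big(L-\Lambda-1,\ e^{-\Lambda}/2\big)\ge\exp\big(-rL_Z/\Lambda-O(\omega\sqrt L)\big).$$

A root whose only child is counted here is not exposed and has $m\ge e^{-\Lambda-1}$. By eq.(2.3), $\log M\ge-2\sqrt{rL_Z}-O(\omega\sqrt L)$. Letting $\omega\to0$ proves the Theorem for $Z\ne e$.

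## 5 Average degree equal to $e$

### 5.1 The expansion around the constant profile

For a profile $1+f$ put

$$a=\int_0^1f,\qquad \phi=f-a,\qquad \ell(x)=\log\frac x{1-x},\qquad \mathcal Q=-\tfrac12(\phi\circledast\phi)',$$

where $\circledast$ is convolution on $\mathbb R/\mathbb Z$. In particular $\int\ell=\int\mathcal Q=0$. Let

$$\zeta_k=\int(1-e^{-2\pi iky})\,\nu(dy),\qquad \psi_k=\operatorname{Re}\zeta_k\ge0 .$$

For $k\ge1$, the Fourier coefficients of $\phi$, $\mathcal Q$ and $\ell$ are $\zeta_k/(2\pi ik)$, $-\zeta_k^2/(4\pi ik)$ and $-c_k/(\pi ik)$. Writing $\phi^\vee(x)=\phi(1-x)$, Parseval's formula gives

$$p:=-\int\ell\phi=\sum_{k\ge1}\frac{c_k\psi_k}{\pi^2k^2},\qquad \mathcal C:=-\int\phi\,\mathcal Q=\sum_{k\ge1}\frac{|\zeta_k|^2\psi_k}{4\pi^2k^2},\qquad \mathcal K:=\int\phi^\vee\mathcal Q=\sum_{k\ge1}\frac{\operatorname{Re}\zeta_k^3}{4\pi^2k^2}. \tag{5.1}$$

For a family $H$ of profiles, nondecreasing in the level, put $\mathcal SH(x,t)=\mathcal TH_{\log x-t}(x)$. This is again such a family. Without its term $\eta e^s$, eq.(3.2) would read $G=\mathcal SG$.

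**Lemma 3.** *Let $H=1+f$ be such a family, with $|f|\le F\le1/10$.*

*(i) Almost everywhere, $|\mathcal S^2H(x,s)-H(x,s-\ell(x))|\le CF^2$.*

*(ii) Let $\varphi(x,s)$ vanish for $s$ outside an interval $I$. Suppose that for each $x$ its supremum norm and its total variation in $s$ are at most $\Gamma$. Then*

$$\iint\varphi\,\Big[\mathcal S^2H(x,s)-H(x,s-\ell(x))-\mathcal Q_s(x)+\frac{a(s)^3}6\Big]dx\,ds=O(\Gamma\mathcal E),$$

*where $\mathcal E=F^2\big(1+\int_I(\|\phi_s\|_1+F^2)\,ds\big)$.*

*(iii) At each level, $e\,h(H_s,\mathcal TH_s)=3+\mathcal K/3-a^4/24+O(F^3\|\phi\|_1+F^5)$.*

*(iv) At each level, $\|\mathcal Q\|_1\le2\|\phi\|_2^2$ and $\mathcal C\ge c\|\phi\|_3^3$.*

The proof is in the Appendix.

### 5.2 The exponent 12/5

We show that the mean $a$ and the fluctuation $\phi$ of $G_s-1$ satisfy, for every $\theta<1$,

$$\frac1L\int_{|s|\le\theta L}\big(\|\phi\|_3^3+a^4\big)\,ds=O(L^{-b}) \tag{5.2}$$

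with $b=12/5$. The argument is an interior estimate of the Keller–Osserman type [16]. By eq.(3.8), the bound holds with $b=1/2$.

Assume it for some $b\le12/5$. Monotonicity in $s$ gives $\|G_s-1\|_1=O(L^{-b/4})$ on every range $|s|\le\theta L$. Since $|G(\frac12,s)-1|\le2\|G_s-1\|_1$, Lemma 1 yields

$$|G(x,s)-1|\le F:=L^{-b/4}\log^3L\qquad\text{for }\delta\le x\le1-\delta,\ |s|\le\theta L.$$

Call an error *negligible* if its integral over the range considered is smaller than every power of $1/L$. Let $H=1+f$ be $G$ clipped to $[1-F,1+F]$. On $|s|\le\theta L$, the functions $G$, $H$, $\mathcal SH$ and $\mathcal S^2H$ differ negligibly, by eq.(3.2) and the Lipschitz property of $\mathcal T$. We may therefore compute $a,\phi,D$ from $H$, and Lemma 3(ii) gives

$$\iint\varphi\,\big[f(x,s)-f(x,s-\ell)\big]=\iint\varphi\,\big[\mathcal Q-a^3/6\big]+O(\Gamma\mathcal E). \tag{5.3}$$

Below, $\chi$ is smooth with compact support, and $\chi,\chi'$ are evaluated at $s/L$. For a bounded function $w$,

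$$\int\chi\,[w(s)-w(s-\ell)]\,ds=-\frac\ell L\int\chi'w\,ds+O\Big(\frac{\ell^2\sup|w|}L\Big). \tag{5.4}$$

Take $\varphi=\chi f$, with $\chi$ supported in $(-1,1)$. We have

$$2f(s)\,[f(s)-f(s-\ell)]=f(s)^2-f(s-\ell)^2+[f(s)-f(s-\ell)]^2 .$$

The last square contributes $O(F^3)$, by Lemma 3(i) and the bound $\int|f(s)-f(s-\ell)|\,ds\le2F|\ell|$. Hence

$$\int\chi\Big(\mathcal C+\frac{a^4}6\Big)ds=-\frac1L\int\chi'\Big(ap-\frac12\int_0^1\ell\phi^2\Big)ds+O(F\mathcal E). \tag{5.5}$$

Choose $\chi$ as the cube of a cutoff, so that $0\le\chi\le1$ and $|\chi'|\le C\chi^{2/3}$. The integrand on the right, with its factor $1/L$, is at most

$$\frac CL\,(\chi a^4)^{1/4}(\chi\|\phi\|_3^3)^{1/3}+\frac CL\,(\chi\|\phi\|_3^3)^{2/3}.$$

Now use Lemma 3(iv) and Young's inequality. The exponent arises here, from $\frac14+\frac13+\frac5{12}=1$:

$$\frac1L\int\chi\,\big(\|\phi\|_3^3+a^4\big)ds\le CL^{-12/5}+\frac{CF\mathcal E}L\le CL^{-12/5}+CL^{-13b/12}\log^9L .$$

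So eq.(5.2) holds with $\min(25b/24,\,12/5)$ in place of $b$. Finitely many repetitions reach $b=12/5$. From now on

$$F=L^{-3/5}\log^3L,\qquad \mathcal E=O(L^{-1}\log^6L).$$

### 5.3 The limiting differential equation

Put $s=L\sigma$. In this subsection $\zeta_k,\psi_k,p,\mathcal C,\mathcal K$ are computed from $L^{4/5}\phi$.

Every sequence $L\to\infty$ has a subsequence along which two limits exist. First, $L^{3/5}a$ converges almost everywhere and locally boundedly to a nondecreasing function $U$ on $(-1,1)$. Second, $L^{4/5}\phi$ converges weakly in $L^3$, locally in $\sigma$. Let $\bar p,\bar\psi_k$ be the weak limits of $p,\psi_k$; they satisfy the first formula of eq.(5.1). The function $U$ is odd, because eq.(3.4) gives $a(-s)=-a(s)+O(F^2+\|D_{-s}\|_1)$.

In eq.(5.3) take $\varphi=\chi$, and then $\varphi=\chi e^{-2\pi ikx}$. In the sense of distributions we find

$$\bar p\,'=U^3/6,\qquad \zeta_k^2\to4c_kU' .$$

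The functions $\zeta_k^2$ are locally bounded in $L^{3/2}$. So the second convergence is weak in that space, and $U$ is locally absolutely continuous. Put $z_k=2\sqrt{c_kU'}$, which is locally in $L^3$. Eq.(5.5) gives

$$\int\chi\,\mathcal C\,d\sigma\to\int\chi\Big[(U\bar p)'-\frac{U^4}6\Big]=\int\chi\,U'\bar p=\int\chi\sum_{k\ge1}\frac{z_k^2\bar\psi_k}{4\pi^2k^2}.$$

We turn these weak limits into strong ones by a form of Minty's monotonicity argument [17]. For real $z$ and $\psi=\operatorname{Re}\zeta$,

$$|\zeta|^2\psi=|\zeta-z|^2(\psi+z)+z(\operatorname{Re}\zeta^2-z^2)+z^2\psi .$$

Hence, for $\chi\ge0$ and every $n$,

$$\int\chi\Big[\sum_{k\le n}\frac{|\zeta_k-z_k|^2(\psi_k+z_k)}{k^2}+\sum_{k>n}\frac{|\zeta_k|^2\psi_k}{k^2}\Big]\to\int\chi\sum_{k>n}\frac{z_k^2\bar\psi_k}{k^2}.$$

All terms are nonnegative, and the right side tends to zero as $n\to\infty$. Also

$$|\zeta_k-z_k|^2(\psi_k+z_k)\ge|\psi_k-z_k|^3+\psi_k(\operatorname{Im}\zeta_k)^2 .$$

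Thus $\operatorname{Re}\zeta_k^3\to z_k^3$ locally in $L^1$ for each $k$. The tails of the series for $\mathcal K$ are controlled by $|\operatorname{Re}\zeta_k^3|\le3|\zeta_k|^2\psi_k$. Therefore

$$\int\chi\,\mathcal K\,d\sigma\to\int\chi\sum_{k\ge1}\frac{z_k^3}{4\pi^2k^2}=\beta\int\chi\,(U')^{3/2}. \tag{5.6}$$

To use the conserved quantity we need a bound on $D$. For each $x$ we have $D_s(x)\le2F$ and $\int D_s(x)\,ds\le2F|\log x|$. If $|x-\frac12|\ge F$, cover $[s+\log x,s]$ by intervals of length $|\ell(x)|$. Lemma 3(i) then gives $D_s(x)\le CF^2(1+|\log x|/|\ell(x)|)$, up to a negligible error. It follows that

$$\int_{|s|\le\theta L}\big(\|D_s\|_2^2+F^2\|D_s\|_1\big)ds\le CF^3\log L=o(L^{-7/5}).$$

By eqs.(3.3), (3.4), (3.5) and Lemma 3(i) for a constant family, we have up to a negligible error

$$M=h(H_s,\mathcal TH_s)-3/e+O\big(\|D_s\|_2^2+\|D_{-s}\|_2^2+F^2\|D_{-s}\|_1\big).$$

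Integrate against $\chi$, and use Lemma 3(iii) and eq.(5.6). We find that $L^{12/5}M$ converges along the subsequence to a finite number $\mathsf m\ge0$, and that

$$8\beta\,(U')^{3/2}=24e\,\mathsf m+U^4\quad\text{on }(-1,1),\qquad U(0)=0. \tag{5.7}$$

### 5.4 The boundary condition and the constant

It remains to prove that $U(\sigma)\to\infty$ as $\sigma\to1$. Near $s=L$ the function $G$ is not close to $1$, so we truncate it from above. Fix $K\ge1$ and put

$$\kappa=KL^{-3/5},\qquad G^\kappa=\min(G,1+\kappa),\qquad H=\max(G^\kappa,1-F),\qquad u=1+\kappa-H\ge0 .$$

In this subsection $f,a,\phi,\mathcal C$ refer to this $H$, without rescaling. Constants may depend on $K$.

Eq.(3.2) gives $G\le\mathcal SG\le\mathcal SG^\kappa$ everywhere, hence $\mathcal SG\ge\mathcal S^2G^\kappa$. At levels in $[0,4L]$, $G$ and $\mathcal SG$ differ negligibly, and so do $H$ and $G^\kappa$. Also $\mathcal S^2G^\kappa\le\Psi^2(1+\kappa)\le1+\kappa$. Thus $H\ge\mathcal S^2H$ on $[L/4,3L]$, up to a negligible error. On this range eq.(5.3) therefore holds with the sign $\ge$, for $\varphi\ge0$.

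We have three further facts.

- For $s\ge0$, $|a|\le CL^{-3/5}$, by monotonicity in $s$.
- On $[L/4,L/2]$, eq.(5.2) remains true for $H$, since truncation is a contraction.
- For $s\ge(1+\omega)L$ and $x\le1-\delta$, $u=0$. Indeed eq.(3.1) gives $\langle1-Y(s)\rangle\le(1+Z)e^{L-s}$, so $G(1-\delta,s)\to e$.

First take $\varphi=\chi u$, where $0\le\chi\le1$ is supported in $[1/4,3]$ and equals $1$ on $[1/2,2]$. Since $2u(s)[u(s)-u(s-\ell)]\ge u(s)^2-u(s-\ell)^2$, we obtain

$$\int\chi\,\mathcal C\,ds\le\frac1{2L}\iint\chi'\ell u^2+\frac16\iint\chi\,a^3u+CF\mathcal E\le CL^{-7/5}+CF^3\int_{L/2}^{2L}\|\phi\|_3\,ds .$$

By Lemma 3(iv) and Young's inequality,

$$\int_{L/2}^{2L}\|\phi\|_3^3\,ds\le CL^{-7/5}. \tag{5.8}$$

Next take $\varphi=\chi1_{x<1/2}$. Here $\chi$ rises from $0$ to $1$ on $[1-2\omega,1-\omega]$, stays equal to $1$, and falls to $0$ on $[1+\omega,1+2\omega]$. We have $\ell<0$ for $x<1/2$, and $u$ increases in $x$ and decreases in $s$. By eq.(5.4), Lemma 3(iv), eq.(5.8) and Hölder's inequality,

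$$c\,u\big(\tfrac14,(1-\omega)L\big)\le\int\chi\,\big(2\|\phi\|_2^2+|a|^3\big)ds+o(L^{-3/5})\le\big(C\omega^{1/3}+o(1)\big)L^{-3/5},$$

with $c,C$ independent of $\omega$. For small $\omega$ this gives $G(\frac14,s)\ge1+\kappa/2$ for all $s\ge(1-\omega)L$. By eq.(5.2), $U\ge K/2$ on $(1-\omega,1)$. Since $K$ was arbitrary, $U\to\infty$.

If $\mathsf m=0$, eq.(5.7) would force $U=0$. So $\mathsf m>0$, and

$$1=\int_0^\infty\Big(\frac{8\beta}{24e\,\mathsf m+U^4}\Big)^{2/3}dU=\beta^{2/3}\,\mathrm B\!\left(\tfrac14,\tfrac5{12}\right)(24e\,\mathsf m)^{-5/12}.$$

Hence $\mathsf m=C_*$ along every subsequence. The Theorem is proved.

## 6 Conclusions

Replacing the entries of the Erdős–Rényi matrix by infinitely large Gaussian blocks leaves the atom at zero unchanged, but it changes the spectrum around the atom. For every $Z$, no negative power of $|\lambda|$ is integrable over the nonzero spectrum. At $Z=e$, the integral of $|\log|\lambda||^q$ over $0<|\lambda|<1/2$ is finite exactly when $q<12/5$.

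The law for $Z<e$ has a simple heuristic reading. A path with $2k$ vertices carries a mass of order $\varepsilon^{2/(k+1)}$ by [9], and the chains of Section 4.3 have frequency about $e^{-rk}$. For $Z>e$, the level has to cover only the distance $L$ instead of $2L$, which accounts for the factor $\sqrt2$.

The results concern the integrated density, at fixed $Z$, with the limits taken in the order of [1]. We have not studied the pointwise density or the crossover to finite $d$.

## 7 Appendix

We prove Lemma 3. Here $\nu$ is restricted to $(0,1)$, so its mass is at most $2F$. Put $\bar y=\min(y,1-y)$ and $W(t)=\nu([t,1-t])$. For almost every $t<1/2$, $W(t)=\phi(t)-\phi(1-t)$.

**One step.** Conditioning on the absence of jumps above $x$ gives

$$\mathcal T(1+f)(1-x)=e^{-f(x)-q(x)}, \tag{7.1}$$

where $e^{-q(x)}$ is the probability that the jumps of size at most $x$ add up to less than $x$. Almost everywhere $0\le q\le CF^2$. Pairs of jumps contribute

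$$Q[\phi](x)=\tfrac12\,\nu\otimes\nu\{y,z\le x\le y+z\}=\tfrac12\phi(x)^2-\tfrac12(\phi*\phi)'(x),$$

where $\phi$ is extended by zero to the line. The second expression does not change when a constant is added to $\phi$ on $(0,1)$. The equality follows by bilinearity from the case of indicators of intervals $[0,y]$.

Given jumps $y_1,\dots,y_n$, the set of $x<1$ with $\max y_i\le x\le\sum y_i$ has length at most $\sum\bar y_i$. Moreover $\int\bar y\,d\nu\le\|\phi\|_1$. Summing the Poisson series gives

$$\|q\|_1\le CF\|\phi\|_1,\qquad \|q-Q[\phi]\|_1\le CF^2\|\phi\|_1. \tag{7.2}$$

For two profiles within $CF$ of $1$, the total variation of $\phi_1+\phi_2$ is $O(F)$. Hence

$$\|Q[\phi_1]-Q[\phi_2]\|_1\le CF\|\phi_1-\phi_2\|_1. \tag{7.3}$$

Finally, $(\phi^\vee*\phi^\vee)(1-x)=(\phi*\phi)(1+x)$ gives

$$Q[\phi](x)-Q[-\phi^\vee](1-x)=\mathcal Q(x). \tag{7.4}$$

**Parts (i) and (ii).** A tilde marks the quantities of $\tilde H=\mathcal SH$. Apply eq.(7.1) twice, with $f=f(x,s-\ell)$, $q=q_{s-\ell}(x)$ and $\tilde q=\tilde q_{\log x-s}(1-x)$:

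$$\mathcal S^2H(x,s)=\exp\big(1-e^{-f-q}-\tilde q\big)=1+f-\frac{f^3}6+q-\tilde q+O\big(F^4+F(q+\tilde q)\big).$$

This proves (i).

The terms $f^3,q,\tilde q$ are $O(F^2)$. In an integral against $\varphi$ or $|\varphi|$, we may therefore move their levels to $s,s,-s$ at the cost $C\Gamma F^2\int(|\ell|+|\log x|)\,dx=O(\Gamma F^2)$. Also $\|f^3-a^3\|_1\le CF^2\|\phi\|_1$.

The function $\tilde H_{-s}-\mathcal TH_s$ is an increment of $\tilde H$ over a length $|\log x|$, so its integral over all $(x,s)$ is $O(F)$. By eqs.(7.1) and (7.2), $\|\mathcal TH_s-e^{-a}+\phi_s^\vee\|_1\le CF\|\phi_s\|_1$. Therefore

$$\int_I\|\tilde\phi_{-s}+\phi_s^\vee\|_1\,ds\le CF\Big(1+\int_I\|\phi_s\|_1\,ds\Big).$$

Eqs.(7.2), (7.3) and (7.4) now allow us to replace $q-\tilde q$ by $\mathcal Q_s$ within the stated error. They also bound the term $F(q+\tilde q)$. This proves (ii).

**Part (iii).** Let $g=1+tf$ with $0\le t\le1$. Part (ii) for a constant family, with $|I|\to\infty$, gives

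$$\big\|\mathcal T^2g-g-t^2\mathcal Q+t^3a^3/6\big\|_1\le C(F^2\|\phi\|_1+F^4).$$

Since $e\,\mathbb P(\xi_g=0)=1+O(F)$ and $\mathbb P(0<\xi_g<1)=O(F)$, we have $\mathcal L_gf=f^\vee+O(F^2)$. Hence

$$e\,\frac d{dt}h(g,\mathcal Tg)=\int(\mathcal T^2g-g)\,\mathcal L_gf=t^2\mathcal K-\frac{t^3a^4}6+O(F^3\|\phi\|_1+F^5).$$

Integrate in $t$, starting from $h(1,1)=3/e$.

**Part (iv).** We have

$$\|Q[\phi]\|_1=\tfrac12\iint\min(\bar y,\bar z)\,d\nu\,d\nu=\tfrac12\int_0^{1/2}W^2\le\|\phi\|_2^2,$$

and eq.(7.4) gives the first bound.

On the circle, $\phi'=\nu((0,1))\delta_0-\nu$. Therefore

$$\mathcal C=\frac14\int\|\phi-\phi(\cdot-y)\|_2^2\,\nu(dy)\ge\frac14\int\bar y\,W(\bar y)^2\,\nu(dy)\ge\frac1{12}\int_0^{1/2}W^3 .$$

The first inequality keeps only the pairs of points on opposite sides of $0$. The second uses $\int_0^{1/2}W^3=\iiint\min(\bar y_1,\bar y_2,\bar y_3)\,d\nu^{\otimes3}$. Since $|\phi(x)-\phi(\frac12)|\le W(\bar x)$, we have $\|\phi\|_3^3\le16\int_0^{1/2}W^3$. ∎
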